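# THE LIMITING VARIANCE OF THE QUADRATIC MEASURE OF AN ORTHOGONAL SERIES DENSITY ESTIMATE AT THREE AND AT FOUR DENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem for the integrated square error of an orthogonal series density estimate involves a mean $\mu_q(f)$ and a variance $\sigma_q^2(f)$, both depending on the basis. Consider the uniformly bounded complete orthonormal bases of $L_2[0,1]$ such that, for every bounded density $f$, $\mu_q(f)/q\to1$ and $V(f)=\lim\sigma_q^2(f)/q$ exists. We ask which vectors $(V(f_1),\dots,V(f_r))$ occur at given bounded densities. For $r\le3$ they are, up to closure, the vectors of squared $L_2$ norms of the histograms of $f_1,\dots,f_r$ on a common measurable partition. For $r=4$ this fails. Moreover no algorithm, given four rational step densities and a rational $\varepsilon>0$, finds the supremum of $V(f_1)+V(f_2)-V(f_3)-V(f_4)$ to within $\varepsilon$.

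*AMS 2020 subject classification:* Primary 62G07, Secondary 62E20, 15B48, 03D35.
*Key words and phrases:* Orthogonal series density estimates, quadratic measure, asymptotic variance, completely positive matrices, uncomputability.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a bounded density $f$ on $[0,1]$, and that $\phi=\{\phi_k:k\ge0\}$ is a real complete orthonormal basis of $L_2[0,1]$. The series estimate and its quadratic measure are

$$\hat f_n(x)=\sum_{k=0}^{q_n}\Big[\frac1n\sum_{j=1}^n\phi_k(X_j)\Big]\phi_k(x),\qquad S_n=\int(\hat f_n-f)^2 . \tag{1}$$

Ghorai [7] gave conditions, for an arbitrary basis, under which $nS_n$ is asymptotically normal with mean $\mu_{q_n}(f)$ and variance $2\sigma_{q_n}^2(f)$, where

$$\mu_q(f)=\sum_{k=0}^q\mathrm{Var}\,\phi_k(X_1),\qquad \sigma_q^2(f)=\sum_{k,l=0}^q[\mathrm{Cov}(\phi_k(X_1),\phi_l(X_1))]^2 . \tag{2}$$

Viollaz [18] treated related weighted measures. For kernel estimates the corresponding variance is a constant multiple of $\int f^2$ (Bickel and Rosenblatt [2], Hall [9]), and the same holds for the cosine basis. In [7], however, the basis is free. This paper asks what else the variance can be, among bases having the same mean $\mu_q\sim q$. We give a complete description for up to three densities at a time (Theorem 2), and show that for four densities no computable description exists (Theorem 3).

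The question leads to Gram matrices of positive semidefinite matrices. These were studied by Laurent and Piovesan [12] and linked to nonlocal games by Sikora and Varvitsiotis [16]. Ji, Natarajan, Vidick, Wright and Yuen [10] proved that the values of such games are uncomputable, and we use their theorem. Natarajan and Zhang [13] reduced the number of questions in the games to a constant. Fu, Miller and Slofstra [6] proved that exact membership is undecidable for quantum correlations of a sufficiently large fixed size.

In that language the number of densities is the *rank* of a linear functional on Gram matrices with prescribed row sums. The results just cited do not locate a threshold in the rank. We show that commuting matrices suffice up to rank three, and that approximation is already impossible at rank four.

## 2. Notations and assumptions

A basis $\phi$ is called *regular* if it satisfies the following assumptions.

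(B1) $\sup_{k,x}|\phi_k(x)|<\infty$.

(B2) $\mu_q(f)/q\to1$ for every bounded density $f$.

(B3) $V_\phi(f)=\lim\sigma_q^2(f)/q$ exists for every bounded density $f$.

For a finite partition $\mathcal C$ of $[0,1]$ into sets of positive measure put

$$H_{\mathcal C}(f)=\sum_{C\in\mathcal C}\frac1{|C|}\Big(\int_Cf\Big)^2 .$$

This is the squared $L_2$ norm of the histogram of $f$ on $\mathcal C$. For bounded densities $f_j$ define

$$\begin{aligned}
\mathcal V(f_1,\dots,f_r)&=\text{closure of }\{(V_\phi(f_j))_{j\le r}:\phi\text{ regular}\},\\
\mathcal H(f_1,\dots,f_r)&=\text{closure of }\{(H_{\mathcal C}(f_j))_{j\le r}:\mathcal C\text{ a partition}\},\\
\Gamma(f_1,\dots,f_4)&=\sup_{\phi\text{ regular}}\,[V_\phi(f_1)+V_\phi(f_2)-V_\phi(f_3)-V_\phi(f_4)] .
\end{aligned}\tag{3}$$

*Step densities* are taken to be constant on common intervals $\Delta_1,\dots,\Delta_m$ of lengths $w_i>0$, and are identified with their vectors of values. They are *rational* if the lengths and values are rational. A matrix is *completely positive* if it is a sum of matrices $vv^T$ with $v\ge0$ coordinatewise. Such matrices form a closed convex cone.

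Limits of matrices of growing size are conveniently taken in an ultrapower $\mathcal R$ of the hyperfinite $\mathrm{II}_1$ factor. We write $\tau$ for the normalized trace of $\mathcal R$ or of a matrix algebra, and $\|A\|_2^2=\tau(A^*A)$.

A *resolution* is a finite family $Q=(Q_i)$ of positive elements of $\mathcal R$ with sum $1$. Its *weights* are the numbers $\tau(Q_i)$. It is *sharp* if all the $Q_i$ are projections, or equivalently if $\tau(Q_iQ_j)=0$ for $i\ne j$. For a real vector $z$ put $z(Q)=\sum z_iQ_i$. We use the following standard facts.

(R1) $\mathcal R$ is a $\mathrm{II}_1$ factor, and so contains every matrix algebra unitally. It is isomorphic to $M_d(\mathcal R)$, and to $P\mathcal RP$ for each projection $P\ne0$.

(R2) A norm bounded sequence of $m$-tuples of self-adjoint elements of $\mathcal R$ has a subsequence whose mixed moments converge to those of an $m$-tuple in $\mathcal R$. Such limits preserve resolutions and sharpness.

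(R3) Every resolution is a limit, in this sense, of resolutions consisting of matrices.

## 3. Results

The five lemmas below are proved in the Appendix. The first is a routine variant of the theorem of [7], and identifies $V_\phi$ as a limiting variance.

LEMMA 1. *If $\phi$ is regular, $f$ is bounded, $q_n\to\infty$ and $q_n/n\to0$, then*

$$nq_n^{-1/2}(S_n-\mathrm ES_n)\xrightarrow{\mathcal L}N(0,2V_\phi(f)).$$

LEMMA 2. (i) *For a regular basis and bounded densities $f,g$,*

$$1\le V_\phi(f)\le\int f^2,\qquad |V_\phi(f)^{1/2}-V_\phi(g)^{1/2}|\le\|f-g\|_{L_2}.$$

*The same holds for $H_{\mathcal C}$.*

(ii) *For step densities, $\mathcal V(f_1,\dots,f_r)$ is the set of vectors $(\|f_j(Q)\|_2^2)_{j\le r}$, where $Q$ is a resolution with weights $w$.*

(iii) *For step densities, $\mathcal H(f_1,\dots,f_r)$ is the set of vectors $(f_j^TMf_j)_{j\le r}$, where $M$ is completely positive with row sums $w$. Each such vector is attained by a partition.*

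Part (iii) is essentially Proposition 1 of Sayin and Başar [15].

LEMMA 3. *Let $Q$ be a resolution with weights $w$, let $M=(\tau(Q_iQ_j))$, and let $z$ be a real vector. There are completely positive matrices $M^-,M^+$ with row sums $w$ such that $M^-\le M\le M^+$ as quadratic forms and $z^TM^\pm z=z^TMz$.*

DEFINITION 1. A *pair problem* consists of vectors $a,x,x'$ indexed by a finite set $I$, vectors $b,y,y'$ indexed by a finite set $J$, an affine function $\ell$ on $\mathbb R^I\times\mathbb R^J$, and finitely many affine equations on that space. All data are real algebraic numbers. Its *value* is the supremum of

$$\tau(x(E)y(F))+\tau(x'(E)y'(F))+\ell \tag{4}$$

over the sharp resolutions $E=(E_i)_{i\in I}$, $F=(F_j)_{j\in J}$ whose weights satisfy the equations and for which $a(E)\le b(F)$. Here $\ell$ is evaluated at the weights, and $\sup\emptyset=-\infty$.

LEMMA 4. *Suppose that an algorithm computes $\Gamma$ to any prescribed accuracy for rational step densities. Then there is an algorithm which, given a pair problem and a rational $t$, halts if and only if the value is less than $t$.*

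DEFINITION 2. A *system* is a list of equations $\sum_{u\in\Lambda_e}y_u=1$, $e=1,\dots,N$, where $N\ge1$ and the $\Lambda_e$ are nonempty finite sets. It is *solvable* if it is satisfied by projections $y_u\in\mathcal R$.

LEMMA 5. *From a system one can compute real algebraic vectors $\alpha,\alpha'$ indexed by a finite set $I$, $\beta$ indexed by $J$ and $\beta'$ indexed by $J'$, and finitely many rational affine equations, with the following property. The system is solvable if and only if there are sharp resolutions $E,F,F'$ and $(P,1-P)$ whose weights satisfy these equations and such that*

$$\alpha(E)+P=\beta(F),\qquad \alpha'(E)+P=\beta'(F'). \tag{5}$$

Equations as in Definition 2 were used by Fritz [5]. The idea of encoding operator problems in spectra of sums occurs, with matrix coefficients, in Collins and Dykema [3].

The following known result is quoted in the form we need.

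THEOREM 1 (Ji, Natarajan, Vidick, Wright and Yuen). *No algorithm halts on exactly the unsolvable systems.*

Indeed, [10] effectively assigns to a Turing machine a synchronous game whose synchronous quantum value is $1$ if the machine halts and at most $1/2$ otherwise; see also Theorem 3.4 of [8]. Value $1$ is equivalent to the existence of sharp resolutions in $\mathcal R$, one for each question, with $yy'=0$ for each rejected pair of answers [11]. Finally, $yy'=0$ is equivalent to $y+y'+y''=1$ with a new projection $y''$.

Our main results are the next two theorems.

THEOREM 2. *If $r\le3$ and $f_1,\dots,f_r$ are bounded densities, then*

$$\mathcal V(f_1,\dots,f_r)=\mathcal H(f_1,\dots,f_r).$$

*For rational step densities this set is semialgebraic, and a description of it by polynomial inequalities can be computed.*

PROOF. By Lemma 2(i) both sets depend continuously, in the Hausdorff metric, on the $f_j\in L_2$. So it is enough to treat step densities.

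Given $\mathcal C$, take a sharp resolution $(P_C)$ with weights $|C|$ and put $Q_i=\sum_C|C\cap\Delta_i|\,|C|^{-1}P_C$. Then $Q$ has weights $w$ and $\|f_j(Q)\|_2^2=H_{\mathcal C}(f_j)$. Hence $\mathcal H\subset\mathcal V$.

Conversely, a point of $\mathcal V$ has the form $(f_j^TMf_j)_j$ with $M$ as in Lemma 3. Let $\gamma\in\mathbb R^r$. Since $r\le3$, either at most one $\gamma_j$ is negative or at most one is positive. Let $z$ be the corresponding $f_j$, or any vector if there is none. Put $M'=M^+$ in the first case and $M'=M^-$ in the second. Then

$$\sum_j\gamma_jf_j^TMf_j\le\sum_j\gamma_jf_j^TM'f_j\le\max_{h\in\mathcal H}\gamma\cdot h .$$

By Lemma 2(iii), $\mathcal H$ is compact and convex. Therefore $\mathcal V\subset\mathcal H$.

By Carathéodory's theorem a completely positive $m\times m$ matrix is a sum of $m(m+1)/2$ terms $vv^T$. The last assertion now follows from Lemma 2(iii) and Tarski's elimination of quantifiers. ∎

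THEOREM 3. *There is no algorithm which, given four rational step densities (with any number of steps) and a rational $\varepsilon>0$, returns a rational number within $\varepsilon$ of $\Gamma(f_1,\dots,f_4)$. The same is true for densities which are strictly positive cosine polynomials with rational coefficients.*

PROOF. Suppose there is such an algorithm for step densities. Given a system, we construct pair problems whose values reveal whether it is unsolvable.

Let $E,F,F',P$ satisfy the weight equations of Lemma 5. Write $A=\alpha(E)$, $A'=\alpha'(E)$, $B=\beta(F)$, $B'=\beta'(F')$ and

$$\Psi=-\tfrac12\|B-A-P\|_2^2-\tfrac12\|B-A+A'-B'\|_2^2 .$$

By Lemma 5 and (R2), the system is solvable if and only if $\sup\Psi=0$.

Choose an integer $\kappa$ with $\alpha_i'-\alpha_i+\kappa+\beta_j\ge1$ for all $i,j$. Put $U=A'-A+\kappa$ and $W=A'-2A$, so that $U+B\ge1$. A trace which involves only one sharp resolution is an affine function of its weights. Expanding the squares therefore gives

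$$\Psi=\tau((U+B)(B'-W))+\tau((B-A)P)+\ell , \tag{6}$$

where $\ell$ is a computable affine function of the weights.

We now merge the four resolutions into two, in $M_2(\mathcal R)\cong\mathcal R$. For a self-adjoint $Z\in\mathcal R$ with $\|Z\|\le1$ put

$$c=\Big(\frac{1+Z}2\Big)^{1/2},\qquad s=\Big(\frac{1-Z}2\Big)^{1/2},\qquad \Omega=\begin{pmatrix}c&-s\\ s&c\end{pmatrix}.$$

Then $\Omega$ is unitary, and

$$\mathbf E=(E_i\oplus0;\ 0\oplus F_j),\qquad \mathbf F=\Omega\,\big(F'_j\oplus0;\ 0\oplus P,\ 0\oplus(1-P)\big)\,\Omega^* \tag{7}$$

are sharp resolutions indexed by $I\sqcup J$ and $J'\sqcup\{1,0\}$. Their weights satisfy the following affine equations:

(∗) each of $I$, $J$, $J'$, $\{1,0\}$ has total weight $1/2$, and the doubled weights satisfy the equations of Lemma 5.

Conversely, every pair of sharp resolutions satisfying (∗) is unitarily equivalent to a pair (7). To see this, first conjugate so that $\sum_{i\in I}\mathbf E_i=1\oplus0$. The projection $\sum_{j\in J'}\mathbf F_j$ has trace $1/2$, so it equals $GG^*$ for a column $G=(G_1,G_2)^T$ with $G^*G=1$. Since $\mathcal R$ is finite, there are polar decompositions $G_1=\Omega_1c$ and $G_2=\Omega_2s$ with $\Omega_1,\Omega_2$ unitary. Here $c^2+s^2=1$. After conjugation by $\Omega_1^*\oplus\Omega_2^*$ the projection becomes $\Omega(1\oplus0)\Omega^*$, with $Z=c^2-s^2$. This gives (7).

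For an integer $k\ge1$ consider the pair problem with equations (∗), order constraint

$$(k^2+2W)\oplus(-k^2)\ \le\ \Omega\big[(B'+k^{-1})\oplus k^6\big]\Omega^* , \tag{8}$$

and objective

$$\Psi_k=2k^2\,\tau\big[(U\oplus-B)\,\Omega(1\oplus-1)\Omega^*\big]+4\,\tau\big[(-A\oplus B)\,\Omega(0\oplus P)\Omega^*\big]+\ell .$$

The left side of (8) and the first factor in each trace are fixed linear combinations of the $\mathbf E_i$. The right side and the second factors are fixed linear combinations of the $\mathbf F_j$. So this is a pair problem. Denote its value by $v_k$. In terms of the entries,

$$\Psi_k=k^2\tau((U+B)Z)+2\tau((cBc-sAs)P)+\ell . \tag{9}$$

Conjugate the difference of the two sides of (8) by $\Omega^*$. Its upper left entry is

$$D=B'+k^{-1}-2cWc-k^2Z . \tag{10}$$

Note also that $|c-2^{-1/2}|\le|Z|$ and $|s-2^{-1/2}|\le|Z|$.

*Suppose the system is solvable.* Take $E,F,F',P$ with $\Psi=0$, and for large $k$ take $Z=k^{-2}(B'-W)$. By (6) and (9), $\Psi_k=O(k^{-2})$. The conjugated difference in (8) is, with errors in operator norm,

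$$\begin{pmatrix}k^{-1}+O(k^{-2})&O(k^2)\\ O(k^2)&k^6+O(k^2)\end{pmatrix}.$$

This is positive for large $k$, since $k^{-1}k^6/k^4\to\infty$. All the implied constants can be bounded explicitly in terms of $\alpha,\alpha',\beta,\beta'$. Hence from any system we can compute a number $k_0$ such that solvability implies $v_k\ge-1/k$ for all $k\ge k_0$.

*Suppose conversely that $v_k\ge-1/k$ for all $k\ge k_0$.* For each such $k$ take a feasible pair (7) with $\Psi_k\ge-2/k$. By (9) and (10),

$$\Psi_k=\tau((U+B)(B'+k^{-1}-2cWc))+2\tau((cBc-sAs)P)+\ell-\tau((U+B)D). \tag{11}$$

By (8), $D\ge0$. Hence $\tau((U+B)D)\ge\tau(D)\ge0$. The other terms on the right of (11) are bounded, so $\tau(D)=O(1)$. Now (10) gives $k^2\tau(|Z|)=O(1)$, whence $\|Z\|_2^2\le\tau(|Z|)\to0$. Dropping the last term of (11) and comparing with (6), we get

$$-2/k\le\sup\Psi+o(1).$$

Thus $\sup\Psi=0$ and the system is solvable.

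So the system is unsolvable if and only if $v_k<-1/k$ for some $k\ge k_0$. Running the algorithm of Lemma 4 for all these $k$ in parallel contradicts Theorem 1. This proves the first assertion.

A rational step density can be approximated effectively in $L_2$ by strictly positive cosine polynomial densities with rational coefficients. It suffices to take Fejér means, mix with the uniform density and round. The second assertion therefore follows from the first and Lemma 2(i). ∎

*Remark.* Both theorems remain true if one admits only regular bases which consist of cosine polynomials and whose first $q$ members span all cosines of frequency up to $q/\log q-O(1)$. This is shown in the proof of Lemma 2. Such bases approximate as well as the cosine basis, at the price of a logarithmic factor in the number of terms.

We conclude with two examples.

*Example 1.* For $\phi_0=1$ and $\phi_k=\sqrt2\cos\pi kx$ we have $\int f\phi_k\phi_l=\gamma_{k-l}+\gamma_{k+l}$ when $k,l\ge1$, where $\gamma_j=\int f\cos\pi jx\,dx$. By Parseval's identity this basis is regular, with $V_\phi(f)=\int f^2$. The trivial partition gives $H_{\mathcal C}(f)=1$. Also $\mathcal H(f)$ is convex, being a limit of convex sets. Hence, for every bounded density,

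$$\mathcal V(f)=\Big[1,\int f^2\Big].$$

The classical variance is thus the largest one that a regular basis can have.

*Example 2.* Take six equal intervals and $\theta_i=\pi i/3$. Let $f_1,\dots,f_4$ take the values $1+\cos\theta_i$, $1+\sin\theta_i$, $1+\cos2\theta_i$, $1+\sin2\theta_i$ on $\Delta_i$. As in the pentagon example of [4], use multiples of projections in the plane:

$$Q_i=\frac16\begin{pmatrix}1+\cos\theta_i&\sin\theta_i\\ \sin\theta_i&1-\cos\theta_i\end{pmatrix}.$$

Lemma 2(ii) gives $(5/4,\,5/4,\,1,\,1)\in\mathcal V$.

Now suppose $H_{\mathcal C}(f_3)=H_{\mathcal C}(f_4)=1$. Then $(\cos2\theta,\sin2\theta)$ has mean zero on every cell. So each of the three sets $\Delta_i\cup\Delta_{i+3}$ contains one third of every cell. The mean of $(\cos\theta,\sin\theta)$ on a cell therefore has length at most $2/3$, and

$$H_{\mathcal C}(f_1)+H_{\mathcal C}(f_2)\le2+4/9<5/2 .$$

By Lemma 2(iii), $\mathcal V\ne\mathcal H$ for these four densities.

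## Appendix

For a bounded function $g$ put $T_q(g)=(\int g\phi_k\phi_l)_{k,l\le q}$. Its operator norm is at most $\sup|g|$, and Bessel's inequality gives

$$\|T_q(g)\|_2^2\le\tau(T_q(g^2)). \tag{a1}$$

The covariance matrix in (2) is $\Sigma_q=T_q(f)-aa^T$, where $a_k=\int f\phi_k$ and $|a|^2\le\int f^2$. Consequently (B2) says that $\tau(T_q(g))\to\int g$ for all bounded $g$, and (B3) says that $\|T_q(f)\|_2^2\to V_\phi(f)$. In particular $V_\phi(f)\ge1$, since $\|T\|_2\ge|\tau(T)|$.

PROOF OF LEMMA 1. Write $q=q_n$ and $h(x,y)=\sum_{k\le q}(\phi_k(x)-a_k)(\phi_k(y)-a_k)$. Then

$$n(S_n-\mathrm ES_n)=\frac1n\sum_j[h(X_j,X_j)-\mu_q]+\frac2n\sum_{i<j}h(X_i,X_j).$$

By (B1), $\sup|h|=O(q)$. So the first term has variance $O(q^2/n)=o(q)$.

The kernel $h$ is degenerate. Put $G(x,y)=\mathrm E\,h(X_1,x)h(X_1,y)$. Theorem 1 of Hall [9] states that the second term is asymptotically normal, with variance $2\,\mathrm Eh^2$, provided that

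$$(\mathrm EG^2+n^{-1}\mathrm Eh^4)/(\mathrm Eh^2)^2\to0,$$

the kernels being evaluated at $(X_1,X_2)$. Here $\mathrm Eh^2=\sigma_q^2\sim qV_\phi(f)$, $\mathrm EG^2=\mathrm{tr}\,\Sigma_q^4=O(q)$ and $\mathrm Eh^4=O(q^3)$. The ratio is $O(1/q+q/n)$. ∎

PROOF OF LEMMA 2. (i) Apply (a1) and (B2) to $f$ and to $f-g$. For $H_{\mathcal C}$, use the fact that forming a histogram is an orthogonal projection which fixes the constants.

(ii) For a regular basis, the matrices $T_q(1_{\Delta_i})$ form a resolution whose weights tend to $w$. By (R2), the vector $(V_\phi(f_j))_j$ has the stated form. By (R2) again, the set of vectors of that form is closed.

For the converse, suppose that $Q$ has weights $w'$ and that $w\ge(1-\eta)w'$ coordinatewise, where $0\le\eta\le1$. Then

$$\tilde Q_i=(1-\eta)Q_i+w_i-(1-\eta)w_i' \tag{a2}$$

is a resolution with weights $w$, and $\|\tilde Q_i-Q_i\|\le\eta$. In view of (R3) it therefore suffices to treat $d\times d$ matrices $Q_i$ with weights exactly $w$. Doubling $d$, we may take them real.

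Let $\chi_i$ be the Fejér mean of degree $L$ of the cosine series of $1_{\Delta_i}/w_i$. Then $\chi_i\ge0$, $\int\chi_i=1$ and $\sum w_i\chi_i=1$. By the Fejér–Riesz theorem ([17], Section 1.2) there are real $p_{ij}$ with

$$\chi_i(x)=\Big|\sum_{j=0}^Lp_{ij}e^{\sqrt{-1}\,\pi jx}\Big|^2,\qquad \sum_jp_{ij}^2=1 .$$

To the triples $(\nu,i,l)$, $\nu\ge1$, $i\le m$, $l\le d$, in lexicographic order, assign the successive squares $N_{\nu il}=(L+1)^2,(L+2)^2,\dots$. Put

$$u_{\nu il}(x)=\sqrt2\sum_{j=0}^Lp_{ij}\cos\pi(N_{\nu il}+j)x,\qquad \psi_{\nu k}=\sum_{i,l}(Q_i^{1/2})_{kl}\,u_{\nu il}\quad(k\le d).$$

The $u$'s use disjoint sets of frequencies and are orthonormal. The $\psi$'s are orthonormal because $\sum Q_i=1$.

The function $u_{\nu il}^2-\chi_i$ contains only frequencies at least $2N_{\nu il}$. The product of two different $u$'s, with squares $N$ and $N'$, contains only frequencies at least $|N-N'|-L$. Hence for a cosine polynomial $g$ the infinite matrix $(\int g\psi_{\nu k}\psi_{\nu'k'})$ is, apart from finitely many entries, block diagonal with every block equal to

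$$\Phi(g)=\sum_i\Big(\int g\chi_i\Big)Q_i .$$

For each $\nu$, extend $\psi_{\nu1},\dots,\psi_{\nu d}$ to an orthonormal basis of the span of the $md(L+1)$ cosines belonging to $\nu$. Add the normalized cosines which belong to no $\nu$, including the constant. The resulting system is complete. It satisfies (B1), since each member is a unit vector in the span of at most $md(L+1)$ cosines. Enumerate it by listing the $\psi$'s in order and inserting the other functions at an infinite set of positions of density zero.

Deleting $o(q)$ rows and columns of $T_q(g)$ changes its normalized trace and $\|\cdot\|_2$ norm by $o(1)$, because its operator norm is bounded. Thus

$$\tau(T_q(g))\to\tau(\Phi(g))=\int g,\qquad \|T_q(g)\|_2\to\|\Phi(g)\|_2 . \tag{a3}$$

By (a1) and (B1), $\|T_q(g)\|_2\le\mathrm{const}\cdot\|g\|_{L_2}$ uniformly in $q$. So (a3) extends to all bounded $g$. The basis is therefore regular, with $V_\phi(f)=\|\Phi(f)\|_2^2$. As $L\to\infty$, $\Phi(f_j)\to f_j(Q)$. This proves (ii).

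To obtain the Remark, order the inserted functions by frequency, giving those which belong to $\nu$ the lowest frequency of $\nu$. Insert $q/\log q+O(1)$ of them among the first $q$ positions. The cosines of frequency at most $t$ are spanned by initial segments of the two lists, each of length at most $t+O(1)$.

(iii) Given $\mathcal C$, put $v_C=(|C\cap\Delta_i|\,|C|^{-1/2})_i$ and $M=\sum v_Cv_C^T$. Then $M$ has row sums $w$ and $f^TMf=H_{\mathcal C}(f)$. Conversely, let $M=\sum_tv_tv_t^T$ have row sums $w$, with $v_t\ge0$ and $v_t\ne0$. Choose disjoint cells with $|C_t\cap\Delta_i|=v_{ti}\sum_jv_{tj}$. They form a partition, and $v_{C_t}=v_t$. The set of these matrices is compact, so no closure is needed. ∎

PROOF OF LEMMA 3. The matrix $M$ is positive semidefinite, with nonnegative entries and row sums $w$.

Let $\mathbb E$ be the trace preserving conditional expectation onto the abelian von Neumann algebra generated by $z(Q)$. Put $M^-_{ij}=\tau(\mathbb E(Q_i)\mathbb E(Q_j))$. This is a Gram matrix of nonnegative functions, so it is completely positive. Its row sums are $w$. Moreover $x^TM^-x=\|\mathbb E(x(Q))\|_2^2\le x^TMx$ for every $x$, with equality for $x=z$.

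Next consider the symmetric matrices $N$ with nonnegative entries and row sums $w$ such that $N\ge M$ as forms and $Nz=Mz$. They form a nonempty compact set. Let $M^+$ be one of largest trace, and call distinct indices $i,j$ adjacent if $M^+_{ij}>0$.

If $i,j$ are adjacent and $z_i=z_j$, put $v=e_i-e_j$. If $j$ is adjacent to both $i$ and $l$, and $z_i<z_j<z_l$, put $v=\theta e_i-e_j+(1-\theta)e_l$, where $\theta z_i+(1-\theta)z_l=z_j$. In either case $v$ is orthogonal to $z$ and to $(1,\dots,1)$, and $vv^T$ has negative entries only where $M^+$ has positive ones. So for small $\epsilon>0$ the matrix $M^++\epsilon vv^T$ lies in the set and has larger trace. Hence neither case occurs.

It follows that the neighbours of any index have either all strictly larger or all strictly smaller values of $z$. The graph of $M^+$ is therefore bipartite. A positive semidefinite matrix with nonnegative entries and bipartite graph is completely positive, by the theorem of Berman and Grone [1]. (Compare the pooling in pairs found by Rayo and Segal [14] for a product of two conditional means.) ∎

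PROOF OF LEMMA 4. We first show that

$$\max_Q\big\{\|z_1(Q)\|_2^2+\|z_2(Q)\|_2^2-\|z_3(Q)\|_2^2-\|z_4(Q)\|_2^2+g(\tau Q_1,\dots,\tau Q_m)\big\} \tag{a4}$$

can be computed to any accuracy. Here the $z_j$ are real algebraic vectors, $g$ is a polynomial with real algebraic coefficients, and $Q$ ranges over all resolutions with $m$ members. The maximum exists by (R2).

The expression is locally Lipschitz in $Q$ and the $z_j$, with computable constants. So we may take the $z_j$ rational. By (a2) with $\eta=m/k$ and $k$ large, we may also restrict the weights to be positive multiples of $1/k$. For each of these finitely many vectors $w$, take intervals of lengths $w_i$ and put $f_j=1+\delta(z_j-w\cdot z_j)$. For small rational $\delta>0$ these are rational step densities, and

$$\|f_j(Q)\|_2^2=1+\delta^2\big(\|z_j(Q)\|_2^2-(w\cdot z_j)^2\big).$$

By Lemma 2(ii), the maximum for this $w$ is obtained from $\Gamma(f_1,\dots,f_4)$. This proves the claim.

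Now take a pair problem. Changing the coordinates of $x$ and $y'$ by at most $\delta$ changes (4) by at most $\delta(\max|y_j|+\max|x_i'|)$. We may search over such perturbations, lowering $t$ by a rational bound for this error. So we may assume that $x$ has distinct coordinates, and likewise $y'$.

Choose an integer $N$ greater than all $|a_i|$ and $|b_j|$. For a resolution $Q$ indexed by $I\sqcup J\sqcup\{*\}$ put

$$E_i=\frac{2N}{N+a_i}\,Q_i,\qquad F_j=\frac{2N}{N-b_j}\,Q_j .$$

If $\sum E_i=\sum F_j=1$, then $Q_*=(b(F)-a(E))/2N$. Thus such $Q$ correspond exactly to the pairs of resolutions, not necessarily sharp, with $a(E)\le b(F)$.

Let $e$ be the sum of the squared residuals of the weight equations. For positive integers $K,L$ put

$$\begin{aligned}
\Theta_{KL}={}&\Big\|Kx(E)+\frac{y(F)}{2K}\Big\|_2^2+\Big\|\frac{x'(E)}{2K}+Ky'(F)\Big\|_2^2
-L^2\Big\|\sum E_i-1\Big\|_2^2-L^2\Big\|\sum F_j-1\Big\|_2^2\\
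&-K^2\sum x_i^2\,\tau(E_i)-K^2\sum (y_j')^2\,\tau(F_j)+\ell-L^2e .
\end{aligned}$$

Since $1$ is the sum of the members of $Q$, the number $\theta_{KL}=\max_Q\Theta_{KL}$ has the form (a4). It is therefore computable.

When $\sum E_i=\sum F_j=1$ and $e=0$, $\Theta_{KL}$ equals the objective (4) plus

$$\frac{\|y(F)\|_2^2+\|x'(E)\|_2^2}{4K^2}-\frac{K^2}2\Big[\sum_{i,i'}(x_i-x_{i'})^2\tau(E_iE_{i'})+\sum_{j,j'}(y'_j-y'_{j'})^2\tau(F_jF_{j'})\Big]. \tag{a5}$$

The bracket is nonnegative, and it vanishes exactly when $E$ and $F$ are sharp. Hence every $\theta_{KL}$ is at least the value of the problem.

Suppose that $\theta_{KL}\ge t$ for all $K,L$. Fix $K$, take maximizers and let $L\to\infty$. The three quantities multiplied by $L^2$ tend to zero, as the other terms are bounded. By (R2) we obtain resolutions $E,F$ with $a(E)\le b(F)$ and $e=0$, for which the sum of (4) and (a5) is at least $t$. Now let $K\to\infty$. The bracket in (a5) tends to zero, and (R2) gives a sharp feasible pair for which (4) is at least $t$.

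So the value is less than $t$ if and only if some $\theta_{KL}$ is less than $t$. This can be detected by computing all the $\theta_{KL}$ with increasing accuracy. ∎

PROOF OF LEMMA 5. Let the unknown $u$ occur in $d_u\ge1$ equations, and put $d=N+\sum d_u$. Let $I$ consist of the pairs $(e,u)$ with $u\in\Lambda_e$, and of two symbols $u^+,u^-$ for each unknown. Put $\lambda_{(e,u)}=1/d$ and $\lambda_{u^\pm}=d_u/d$. We partition $I$ in two ways, and give each class $c$ a mass $\rho_c$.

- The *rows* are the sets $\{(e,u):u\in\Lambda_e\}$ for fixed $e$, of mass $1/d$, and the sets $\{u^+,u^-\}$, of mass $d_u/d$.
- The *columns* are the sets $\{(e,u):\Lambda_e\ni u\}\cup\{u^-\}$ for fixed $u$, of mass $d_u/d$, and the set of all the $u^+$, of mass $N/d$.

In each partition the masses add up to one. Also $\lambda_i=\rho_c$ when $i$ lies in the row $c$.

The system is solvable if and only if there are projections $Y_i$ with

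$$\sum_{i\in c}\lambda_iY_i=\rho_c\quad\text{for every row and every column }c. \tag{a6}$$

Indeed, given a solution, take $Y_{(e,u)}=Y_{u^+}=y_u$ and $Y_{u^-}=1-y_u$, and note that $\sum d_uy_u=N$. Conversely, the column of $u$ says that the average of the $Y_{(e,u)}$ is the projection $1-Y_{u^-}$. Projections are extreme among positive contractions, so all these $Y_{(e,u)}$ coincide. The rows then give the system.

Number the rows $1,\dots,h$, and let $\alpha_i$ be the number of the row containing $i$. The equation

$$\sum_{c=1}^h\frac{\rho_c}{b-c}=1 \tag{a7}$$

has $h$ roots $b_1,\dots,b_h$, one in each of the intervals $(1,2),\dots,(h-1,h),(h,\infty)$. Let $J=\{1,\dots,h,b_1,\dots,b_h\}$ and $\beta_j=j$ for $j\in J$. Define $\alpha'$, $b_l'$, $J'$ and $\beta'$ in the same way from the columns. Write $E_c=\sum_{i\in c}E_i$. The weight equations are

$$\tau(P)=\tau(E_c)=\tau(F_{b_l})=\tau(F'_{b'_{l'}})=1/h\quad\text{for all rows }c\text{ and all }l,l'. \tag{a8}$$

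Suppose that (a6) holds. In $M_h(\mathcal R)$, with matrix units $e_{cc'}$, put $E_i=e_{cc}\otimes Y_i$ for $i$ in the row $c$. Put $P=vv^T\otimes1$, where $v_c=\rho_c^{1/2}$. Then $PE_iP=vv^T\otimes\lambda_iY_i$, and so

$$PE_cP=\rho_cP\quad\text{for every row and every column }c. \tag{a9}$$

For the rows put $G_c=\rho_c^{-1/2}E_cP$. By (a9), $G_c^*G_{c'}=\delta_{cc'}P$. So the $G_cG_{c'}^*$ are matrix units, with unit $R=\sum G_cG_c^*$. Moreover

$$\alpha(E)G_c=c\,G_c,\qquad P=\sum_{c,c'}(\rho_c\rho_{c'})^{1/2}G_cG_{c'}^* .$$

On $R$ the operator $\alpha(E)+P$ is therefore the matrix $\mathrm{diag}(1,\dots,h)+vv^T$, which has the simple eigenvalues $b_l$. On $1-R$ it equals $\alpha(E)$. Hence $\alpha(E)+P=\beta(F)$ for a sharp resolution $F$ with $\tau(F_{b_l})=\tau(P)=1/h$. This argument used only (a9), so it applies to the columns as well. Thus (5) and (a8) hold.

Suppose conversely that (5) and (a8) hold, and let $b=b_l$. From $(\alpha(E)+P)F_b=bF_b$ we get

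$$F_b=(b-\alpha(E))^{-1}PF_b . \tag{a10}$$

Thus $PF_b$ has the same kernel as $F_b$. Its range projection consequently has trace $\tau(F_b)=\tau(P)$, and so equals $P$. Multiplying (a10) on the left by $P$, we conclude that $P(b-\alpha(E))^{-1}P=P$. With (a7) this gives

$$\sum_{c=1}^h\frac{PE_cP-\rho_cP}{b_l-c}=0,\qquad l=1,\dots,h .$$

The Cauchy matrix $(1/(b_l-c))$ is invertible, so (a9) holds for the rows. In the same way it holds for the columns.

For a row $c$, the projection $G_cG_c^*$ lies under $E_c$ and has trace $\tau(P)=\tau(E_c)$. So it equals $E_c$. It follows that for $i\in c$

$$Y_i=G_c^*E_iG_c=\lambda_i^{-1}PE_iP$$

is a projection. By (a9) these projections satisfy (a6) in $P\mathcal RP\cong\mathcal R$. Hence the system is solvable. ∎
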